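# The Communication Cost of Classification with Confidence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In classification with confidence, a score is cut at two thresholds so that each class has a prescribed coverage, and the cases between the thresholds are declared ambiguous. Naive Bayes, data depth and many other scores combine the two training classes through only a few numbers. We ask how much information must pass between the classes for the ambiguity to be small. Suppose that each class has $n$ observations of $d$ arbitrarily dependent binary features, one of which is by itself an accurate classifier. For $n$ larger than a power of $\log d$, we show that the worst-case answer is $d^{1/2}+d/n$ bits, up to logarithmic factors in $n$ and $d$. With fewer bits, even if they are exchanged interactively after the test point is seen and the thresholds are ideal, the ambiguity can be essentially that of a rule that ignores the data. With that many bits, a new procedure has distribution-free coverage and nearly matches the best regions based on single features. It also approaches the ideal ambiguity in logistic models with coefficients of bounded $\ell_1$ norm.

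*Some key words*: Ambiguity; Communication complexity; Data depth; Generative classifier; Naive Bayes; Set-valued classification.

## 1. INTRODUCTION

Let $(X,Y)\in\mathcal X\times\{0,1\}$, where $\mathcal X\subseteq\mathbb R^d$ and the two labels are equally likely. Write $P_j$ for the distribution of $X$ given $Y=j$, and $P=(P_0+P_1)/2$. Lei (2014) proposed to classify with two regions $C_0$ and $C_1$, reporting every label $j$ for which $x\in C_j$. Given error levels $\alpha_0,\alpha_1\in(0,1)$, the ideal regions solve

$$
\text{minimize } P(C_0\cap C_1)\quad\text{subject to }P(C_0\cup C_1)=1,\quad P_j(C_j)\ge1-\alpha_j\ \ (j=0,1).\tag{1}
$$

The objective is called the ambiguity. A randomized rule that ignores the data has ambiguity $1-\alpha_0-\alpha_1$ when this number is positive. Lei showed that level sets of $\eta(x)=\mathrm{pr}(Y=1\mid X=x)$ solve (1), and that sample splitting gives correct coverage for any score. He asked what becomes of the ambiguity when the score does not approximate $\eta$, and named naive Bayes and data depth as examples.

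These two scores have the same structure. Each class is summarized separately at the test point, and the two summaries are then combined. This is also true of density estimates, separately trained generative models and nearest-neighbour distances. Such scores are natural when cases and controls are held by different institutions. We study them all at once, by counting the bits that pass between the two training samples when a score is evaluated.

Consider $d$ binary features, one of which has error at most $\alpha_j$ in class $j$, so that the ideal ambiguity is zero. Exchanging all the class means costs about $d$ numbers. We prove that, when $n$ exceeds a power of $\log d$ and up to logarithmic factors in $n$ and $d$, the worst-case cost of small ambiguity is

$$
d^{1/2}+d/n .
$$

The first term is caused by dependence among the features, and more data barely reduce it. In particular, any score that exchanges $O\{\log(nd)\}$ bits is useless for some such pair of classes, for sample sizes as large as $\exp(cd^{1/8})$. On the other hand, when $n\ge d^{1/2}$, far fewer than $d$ bits suffice whatever the dependence.

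Later work on (1) treats several classes (Sadinle et al., 2019) and general hypothesis classes (Kalan et al., 2026), with unrestricted access to the pooled data. Bickel & Levina (2004), Ng & Jordan (2002) and Zheng et al. (2023) analyse naive Bayes itself. The closest work on separately fitted classes is that of Goldberg (2006), who formalized classification by comparing two such fits, and Long et al. (2007), who constructed a problem that can be solved discriminatively but not by comparing two fitted probability models. Our lower bound allows long interactive exchanges, and shows failure at the level of chance. Yu et al. (2020) give training methods for sites that each hold one class.

Communication in distributed learning has been studied by Balcan et al. (2012), Daumé et al. (2012) and Kane et al. (2019), where the parties must produce an entire classifier. Our parties see the test point, which can make the task much easier: if each can learn its own density, one number from each is enough. The term $d/n$ is of a known kind (Bar-Yossef et al., 2004; Braverman et al., 2016). The main contributions here are the lower bound of order $d^{1/2}$ for large samples and a procedure that attains both terms.

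## 2. THE FRAMEWORK

### 2·1. *Scores and their cost*

Party $j$ holds a sample $\mathcal D_j$ of $n$ independent observations from $P_j$, and the two samples are independent. Both parties see the test point $x$ and a random variable $U$ that is independent of the data. We write $\mathbb I(\cdot)$ for the indicator function.

**DEFINITION 1.** *A statistic $S(x)$ has cost $B\ge1$ if it is a function of $x$, $U$ and a transcript of at most $B$ bits, generated as follows. Whether to stop, and who speaks next, is determined by $x$, $U$ and the earlier bits. A bit sent by party $j$ is a function of these and of $\mathcal D_j$.*

No limit is placed on computation, and the whole budget is available again at each test point. The statistic can be a score, a vector of scores or a set of labels.

*Example* 1. Let $\hat p_j$ be any density estimate computed from $\mathcal D_j$, such as the naive Bayes product of marginals. If $\log\hat p_j(x)$ is stored in $b$ bits, the score $\log\hat p_1(x)-\log\hat p_0(x)$ has cost $2b$.

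*Example* 2. The pair of sample half-space depths of $x$ in the two classes has cost $2\lceil\log_2(n+1)\rceil$. The classifier of Li et al. (2012) separates such pairs by a polynomial curve. For a fixed degree, the resulting planar regions form a family of finite Vapnik–Chervonenkis dimension.

### 2·2. *The least cost of small ambiguity*

In the first theorem, the thresholds or separating curves cost nothing and may be chosen with knowledge of $P_0$ and $P_1$.

**THEOREM 1.** *For every $\epsilon\in(0,1)$ and $V\ge1$ there is $c>0$ with the following property. Let $\mathcal X=\{0,1\}^d$ with $d\ge2$, and let $S$ have cost*

$$
B\le c\left\{\frac{d^{1/2}}{\log^3(nd)}+\frac dn\right\}.\tag{2}
$$

*Let $\mathcal F$ be a fixed family of subsets of the range of $S$, with Vapnik–Chervonenkis dimension at most $V$. Then there are distributions $P_0,P_1$ and a coordinate $i$ such that $P_0(X_i=1)\le\epsilon$ and $P_1(X_i=0)\le\epsilon$, but*

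$$
E\sup_{F\in\mathcal F}\bigl|P_0\{S(X)\in F\}-P_1\{S(X)\in F\}\bigr|\le\epsilon.\tag{3}
$$

*Consequently, let $\hat C_j=\{x:S(x)\in F_j\}$, with $F_0,F_1\in\mathcal F$ chosen in any way. If $E\{P_j(\hat C_j)\}\ge1-\alpha_j$ for $j=0,1$, then*

$$
E\{P(\hat C_0\cap\hat C_1)\}\ge1-\alpha_0-\alpha_1-\epsilon.\tag{4}
$$

*Remark* 1. The hard pair depends on $n$ and on the procedure. The proof also gives the theorem for $\mathcal X=\mathbb R^d$, where the $P_j$ are mixtures of normal distributions with identity covariance and the accurate classifier is $\mathbb I(x_i>0)$. For large $d$, it therefore applies to Example 2 whenever $n\le\exp(c'd^{1/8})$, for some $c'>0$.

*Remark* 2. Suppose that binary features are independent within each class. The add-one naive Bayes estimate of $P_j$ then has Kullback–Leibler risk at most $d/(n+1)$. When $n/d$ is large, a score of cost $O\{\log(nd)\}$ therefore separates the classes almost as well as $\eta$ does. Thus the first term in (2) requires dependence.

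The second theorem gives a classifier whose cost includes the choice of thresholds. All its communication takes place before any test point is seen.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal X=[-1,1]^d$ with $d\ge3$, let $0<\epsilon\le1/2$ and $R\ge1$, and put $\Lambda=\{R\log d/(\epsilon\alpha_0\alpha_1)\}^C$. If $n\ge\Lambda$, there is a randomized set-valued classifier of cost at most $\Lambda(d^{1/2}+d/n)$ such that, for all $P_0$ and $P_1$,*

$$
\hat C_0\cup\hat C_1=\mathcal X,\qquad E\{P_j(\hat C_j)\}\ge1-\alpha_j\quad(j=0,1).\tag{5}
$$

*Moreover, $E\{P(\hat C_0\cap\hat C_1)\}\le P(C_0\cap C_1)+\epsilon$ for every pair $(C_0,C_1)$ feasible in (1), provided that either*

*(i) each $\mathbb I(X\in C_j)$ is almost surely equal to $1$, $X_i$ or $1-X_i$, for some $i$ depending on $j$; or*

*(ii) $\log[\eta(x)/\{1-\eta(x)\}]=\theta_0+\theta^{\rm T}x$ with $|\theta_0|+\|\theta\|_1\le R$.*

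In case (i) the coordinates can be the indicators of any $d$ candidate regions, and no model is assumed. Applying Theorem 1 with $S$ equal to the reported set of labels, together with Theorem 2(i), gives our main conclusion.

**COROLLARY 1.** *Fix $\alpha_0,\alpha_1>0$ and $0<a<1-\alpha_0-\alpha_1$. Let $B^*(n,d)$ be the least cost of a classifier on $\{0,1\}^d$ that satisfies (5) and has expected ambiguity at most $a$ whenever some feature has $P_0(X_i=1)\le\alpha_0$ and $P_1(X_i=0)\le\alpha_1$. There are $c,C>0$, depending only on $\alpha_0,\alpha_1$ and $a$, such that for $d\ge3$ and $n\ge\log^Cd$,*

$$
c\left\{\frac{d^{1/2}}{\log^3(nd)}+\frac dn\right\}\le B^*(n,d)\le\left(d^{1/2}+\frac dn\right)\log^Cd .
$$

The order does not depend on $a$. Up to logarithmic factors, a slight improvement on guessing costs as much as nearly eliminating the ambiguity.

## 3. THE LOWER BOUND

### 3·1. *Two classes grown on a tree*

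Each class will be a mixture of subpopulations arranged on a tree. The two classes differ by a shift in one coordinate, and by displacements of a few branches at every depth.

Let $L=\lceil\log_2(n^2d)\rceil$, and consider a complete binary tree with root $o$ and $N=2^L$ leaves. For a node $v$, let $1_v\in\mathbb R^N$ indicate the leaves at or below $v$. Put $\kappa_o=1$, and $\kappa_v=L^{-1/2}$ for $v\ne o$. Given vectors $Z_v\in\mathbb R^d$, define the $N\times d$ matrix of centres

$$
W(Z)=\sum_v\kappa_v1_vZ_v^{\rm T}.
$$

Let $\mu$ be its distribution when the $Z_v$ are independent standard normal vectors. Under $\mu$ the columns are independent $N(0,\Gamma)$, where $\Gamma=\sum_v\kappa_v^21_v1_v^{\rm T}$. The diagonal entries of $\Gamma$ equal 2, and its eigenvalues are at least $1/L$.

Write $W\bmod v$ for the class of $W$ modulo the matrices $1_vz^{\rm T}$ $(z\in\mathbb R^d)$. To *refresh* $W$ at $v$ is to redraw it from its conditional distribution under $\mu$ given $W\bmod v$. This translates the centres below $v$ by a common vector and leaves the others unchanged. A *step* chooses a non-root node uniformly, tosses a fair coin, and refreshes at that node if the coin shows heads. Let $m=\lfloor N/L^2\rfloor$. During $m$ steps, a given centre moves with probability at most $1/L$.

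We draw a random pair of classes as follows, where $\Delta$ is a large constant.

1. Independently choose $k$, $I$, $r_0$ and $r_1$ uniformly from $\{1,\ldots,m\}$, $\{1,\ldots,d\}$, $[-\Delta-1,-\Delta]$ and $[\Delta,\Delta+1]$.
2. Draw a standard normal $Z$. Let $W$ and $W'$ be the values of $W(Z)$ after the $I$th coordinate of $Z_o$ is replaced by $r_0$ and $r_1$, respectively.
3. Apply $k-1$ steps to $W$ to obtain $W^0$. Independently, apply $m-k$ steps to $W'$ to obtain $W^1$.
4. Let $P_j$ be the equal mixture of normal distributions with identity covariance centred at the rows of $W^j$.

Binary features are obtained by recording which coordinates are positive.

### 3·2. *An inequality on the tree*

The following heuristic explains the exponent. To detect the shift, the parties would like to average many subpopulations. A displaced branch contaminates all $d$ coordinates of the average, so they must first check which branches agree. With $B$ bits they can check about $B$ branches, which leaves noise of variance about $1/B$ in each coordinate. Finding the shifted coordinate then takes about $d/B$ bits, and the two costs balance at $B=d^{1/2}$.

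The next lemma makes the first half of this argument rigorous for arbitrary functions. For a random vector, var denotes the sum of the variances of its coordinates, and $Z_{-v}$ denotes all the $Z_u$ with $u\ne v$.

**LEMMA 1.** *Let $Z$ be standard normal, and let $\Psi$ be a smooth function of $W(Z)$ with values on a Euclidean unit sphere. Put*

$$
\mathcal E=\sum_vE\{\mathrm{var}(\Psi\mid Z_{-v})\}+\sum_{v\ \mathrm{a\ leaf}}E\|\nabla_{Z_v}\Psi\|^2 .
$$

*Let $\Psi'$ be the value of $\Psi$ after a uniformly chosen coordinate of $Z_o$ is redrawn. For an absolute constant $C$ and every integer $K\ge1$,*

$$
E\|\Psi-\Psi'\|^2\le2\mathcal E/K+CK^2L^2/d .
$$

In Appendix A·1 we take $\Psi$ to be the square root of the distribution of the transcript, and show that $\mathcal E$ is $O(BL^2)$ on average. Combining Hellinger geometry with a Poincaré-type inequality follows Bar-Yossef et al. (2004) and Andoni et al. (2010). The tree construction and Lemma 1 are what allow this method to work when $n$ is much larger than $d$.

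## 4. ESTIMATION PROCEDURE

### 4·1. *Projection and trimming*

The procedure removes the main directions of dependence in a random projection of dimension $s$. The remaining noise is then small enough that a useful feature can be found with about $d/s$ numbers.

Fix $1\le s\le d$ and an accuracy $0<\zeta\le1/2$. In this section and Appendix A·2, $\lambda=\zeta^{-1}\log d$, and $C$ denotes absolute constants. Each party sets aside a fitting subsample of size $n'$, with empirical distribution $\hat P_j$. From $U$ they generate an $s\times d$ matrix $A$ with independent entries $\pm s^{-1/2}$. Write $z=Ax$, so that $\|z\|\le d$.

Sending a second-moment matrix of $z$ would cost $s^2$ numbers. Instead, the parties find a region $D$ that contains little of class 1, and outside which the matrix of class 1 dominates that of class 0. Define

$$
\Sigma_0=\hat P_0\{zz^{\rm T}\mathbb I(X\notin D)\},\qquad\Sigma_1=I_s+\hat P_1(zz^{\rm T}).
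$$

**LEMMA 2.** *By exchanging at most $s\lambda^C\log(2n')$ bits, the parties can agree on a region $D$ such that, with probability at least $1-\zeta$,*

$$
\hat P_1(D)\le\zeta,\qquad\Sigma_0+\Sigma_1\preceq\chi\Sigma_1,\qquad\chi=C\zeta^{-1}\log^2d .
$$

The construction, given in Appendix A·2, adapts the fast outlier filters of Dong et al. (2019) and Diakonikolas et al. (2022). Here $D$ may contain any fraction of class 0, since all of $D$ can be given the lowest score.

### 4·2. *Fitting the score*

Let $Q$ be the empirical distribution of $(X,Y)$ on the two fitting subsamples. The parties maintain a common score $f$. Its values are the midpoints of $\lceil4\chi/\zeta^2\rceil$ equal subintervals of $[0,1]$, and initially it equals the smallest of these. Put $w=\{Y-f(X)\}\mathbb I(X\notin D)$. A pass looks for a function $g$ in the following order.

(a) If $|Q\{w\mathbb I(f>t)\}|>\zeta$ for some $t$, take $g=\mathbb I(f>t)$.

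(b) Compute $b=Q(wz)$ and $v=\Sigma_1^{-1}b$. If $v^{\rm T}b>\zeta^2$, take $g=v^{\rm T}z$.

(c) Put $u=w-2Yv^{\rm T}z$. Estimate every coordinate of $Q(uX)$ to within $\zeta$, using a fresh random projection. If the $i$th estimate exceeds $4\zeta$ in absolute value, take $g(x)=x_i$.

If no $g$ is found, stop. Otherwise add to $f$ the least-squares multiple of $g\,\mathbb I(x\notin D)$, round to the nearest permitted value, and begin another pass. At most $\lceil4\chi/\zeta^2\rceil$ passes are made.

**PROPOSITION 1.** *With $n'=\lceil s\lambda^C\rceil$ for a sufficiently large absolute constant $C$, trimming and fitting cost at most $\lambda^{C'}(s+d/s)$ bits, for another absolute constant $C'$. For all $P_0$ and $P_1$, with probability at least $1-C'\zeta$,*

$$
\bigl|E[\{Y-f(X)\}g(X)\mid f]\bigr|\le C'\zeta\tag{6}
$$

*whenever $g$ is a coordinate, $\mathbb I(f>t)$ or $\mathbb I(f\le t)$, with $t\in\mathbb R$. Here $(X,Y)$ is a new observation.*

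Property (6) is a form of the calibrated multiaccuracy of Gopalan et al. (2023), and the outer loop is the usual one for such properties (Hébert-Johnson et al., 2018). Step (c) finds large coordinates from a linear sketch, as in Charikar et al. (2004). The correction from $w$ to $u$ is what makes this step cheap.

### 4·3. *Error control*

We finish with the sample-splitting method of Lei (2014, §4·1). Each party evaluates $f$ on $n'$ unused observations. Ties, including those with the test point, are broken by independent uniform variables taken from $U$. The region $\hat C_0$ lies below the $\lfloor n'\alpha_0\rfloor$th largest value in class 0, and $\hat C_1$ lies above the $\lfloor n'\alpha_1\rfloor$th smallest value in class 1. Any gap between them is added to $\hat C_1$. Each threshold is communicated by sending a value of $f$ and the index of its tie-breaking variable.

## 5. DISCUSSION

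Theorem 1 gives a worst-case answer to Lei's question for all scores of low cost. Replacing naive Bayes by a richer model of each class, or one depth by another, does not remove the difficulty. Theorem 2 shows how much comparison between the classes does remove it.

The results concern orders of magnitude. The constants and powers of logarithms have not been optimized, and we have not studied the procedure numerically. Since the lower bound contains $\log^3n$, it does not determine the cost when $\log n$ is a power of $d$.

Two further questions remain open. Our procedure uses several rounds of messages, and we do not know whether a single message from each party needs nearly $d$ bits. Also, the pairs in §3·1 need not follow a logistic model, so we do not know whether the cost in Theorem 2 is optimal under condition (ii) alone.

## TECHNICAL DETAILS

### A·1. *Proofs for Section 3 and Theorem 1*

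*Proof.* (Lemma 1) Expand $\Psi$ in orthonormal Hermite polynomials of the entries of $Z$, with vector coefficients $\hat\Psi(\beta)$. The numbers $\|\hat\Psi(\beta)\|^2$ sum to one and so define a distribution of the multi-index $\beta$, for which we write $\mathrm{pr}_*$ and $E_*$. Let $|\beta_v|$ be the degree in $Z_v$, let $|\beta|$ be the total degree, and put

$$
J=\#\{v:|\beta_v|>0\}+\sum_{v\ \mathrm{a\ leaf}}|\beta_v| .
$$

By orthogonality, $E_*J=\mathcal E$ and

$$
E\|\Psi-\Psi'\|^2=\frac2dE_*\#\{i:\beta_{o,i}>0\}\le\frac{2\mathcal E}K+\frac2dE_*\{|\beta|\,\mathbb I(J\le K)\}.\tag{A1}
$$

For $\xi\in\mathbb R^N$ write $\xi_v=\xi^{\rm T}1_v$. A linear function of one column of $W(Z)$ has its coefficient vector in the subspace $\mathcal V=\{(\kappa_v\xi_v)_v:\xi\in\mathbb R^N\}$.

Fix a set $H$ of at most $K$ nodes, none of which is a leaf. For $v\in H$, the number $\xi_v$ is the sum of $\xi_u$ over the highest descendants $u$ of $v$ outside $H$. There are at most $K+1\le2K$ of these. Also, the sum of $\kappa_v^2$ over the ancestors of any node is at most 2. The Cauchy–Schwarz inequality therefore gives

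$$
\sum_{v\in H}\kappa_v^2\xi_v^2\le4K\sum_{u\notin H,\,u\ne o}\xi_u^2\le4KL\sum_{u\notin H}\kappa_u^2\xi_u^2 .
$$

Put $\vartheta_v=1$ on $H$, $\vartheta_v=1/2$ on the leaves, and $\vartheta_v=0$ elsewhere. It follows that

$$
\sum_v\vartheta_va_v^2\le\rho\|a\|^2\quad(a\in\mathcal V),\qquad\rho=1-(10KL)^{-1}.\tag{A2}
$$

We use the standard isometry between Hermite components of degree $t$ and symmetric tensors of order $t$ (Janson, 1997, Ch. 4). Since $\Psi$ is a function of $W(Z)$, the degree-$t$ component of each of its coordinates corresponds to a tensor in $(\mathcal V\otimes\mathbb R^d)^{\otimes t}$. The $t$th tensor power of (A2) gives

$$
\sum_{|\beta|=t}\|\hat\Psi(\beta)\|^2\prod_v\vartheta_v^{|\beta_v|}\le\rho^t\sum_{|\beta|=t}\|\hat\Psi(\beta)\|^2,
$$

where $0^0=1$. If $J\le K$, the product is at least $2^{-K}$ when $H$ is the set of non-leaf nodes with $|\beta_v|>0$. There are at most $N^K$ choices of $H$, so

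$$
\mathrm{pr}_*(J\le K,\ |\beta|\ge t)\le\min\bigl[1,\ (2N)^K\exp\{-t/(10KL)\}\bigr].
$$

Summing over $t\ge1$ bounds the last expectation in (A1) by $10KL\{K\log(2N)+1\}\le CK^2L^2$. □

For the rest of this subsection, fix $\Delta$ and an integer $T$. Constants $C$ may depend on them. Let $o(1)$ denote a quantity that tends to zero as $c\to0$ in (2), uniformly in everything except $T$ and $\Delta$. Since $B\ge1$, we have $d\to\infty$ and $L\to\infty$ as $c\to0$. We let the parties see real-valued data, from which they can compute the binary features.

Draw the classes as in §3·1. Given $y\in\{0,1\}^T$, draw independent test points $x^t\sim P_{y_t}$, and let $\ell_t$ be the leaf from which $x^t$ comes. Let $\tau$ collect the transcripts at these $T$ points. It has at most $TB$ bits.

We make two modifications, which together change the joint distribution by $o(1)$ in total variation.

First, give party $j$ one observation from every leaf, namely $W^j$ plus a standard normal matrix. Selecting $n$ distinct rows at random, using extra randomness added to $U$, reproduces $\mathcal D_j$ with error at most $n^2/N\le1/d$.

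Second, let $\Pi$ consist of the test leaves and their ancestors, and cancel all refreshments at nodes in $\Pi$. This matters with probability at most $T/L$. Afterwards, $x^t$ is row $\ell_t$ of $W$ or $W'$, according to $y_t$, plus standard normal noise.

Put $\omega=(\ell_1,\ldots,\ell_T,x^1,\ldots,x^T,U)$. For fixed $\omega$ and arbitrary starting matrices $W$ and $W'$, let $p_k(W,W')$ be the distribution of $\tau$ when the two matrices undergo $k-1$ and $m-k$ steps, respectively. Define the unit vector $\Psi_k(W)=p_k(W,W)^{1/2}$ by taking square roots of the probabilities. For distributions $p$ and $p'$, write $h^2(p,p')=\|p^{1/2}-p'^{1/2}\|^2$.

Under the *null distribution*, $Z$ is standard normal, $W=W(Z)$ and $x^t=W_{\ell_t}+e^t$, with independent standard normal $e^t$. Let $\mu_\omega$ be the null conditional distribution of $W$ given $\omega$.

**LEMMA A1.** *For every $\omega$,*

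$$
\frac1m\sum_{k=1}^m\sum_{v\notin\Pi}E_{\mu_\omega}\bigl[\mathrm{var}\{\Psi_k(W)\mid W\bmod v\}\bigr]\le CBL^2.\tag{A3}
$$

*Moreover, each $\Psi_k$ is smooth and*

$$
\|\nabla_W\Psi_k\|^2\le CBL^3,\tag{A4}
$$

*where the left side is the sum of squares of all first partial derivatives.*

*Proof.* For $v\notin\Pi$, the rows $W_{\ell_t}$ are determined by $W\bmod v$. The conditional distribution given $W\bmod v$ is therefore the same under $\mu$ and $\mu_\omega$, and a step is reversible with respect to $\mu_\omega$.

Run a stationary chain $W_{(0)},\ldots,W_{(m)}$, and generate the data of parties 0 and 1 from its first and last states. At step $k$, draw the node and the proposed matrix $\tilde W_k$ before the coin $c_k$. For a node in $\Pi$, the proposal is the current state.

Measure mutual information in bits. By the chain rule, the conditional informations between $\tau$ and $c_k$, given all earlier variables of the chain, sum to at most $TB$. Since $c_k$ is independent of these variables, conditioning only on $(W_{(k-1)},\tilde W_k)$ does not increase the $k$th term. Given that this pair equals $(W,\tilde W)$, reversibility shows that $\tau$ has distribution $p_k(W,W)$ or $p_k(W,\tilde W)$, according to the coin.

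The information between a fair coin and a draw from the distribution $p$ or $p'$ that it selects is at least $h^2(p,p')/2$ (Bar-Yossef et al., 2004). Hence

$$
\sum_kE\,h^2\{p_k(W,W),p_k(W,\tilde W)\}\le2TB .
$$

Now generate the chain from its other end. Since $(W,\tilde W)$ is exchangeable, the same argument gives

$$
\sum_kE\,h^2\{p_k(\tilde W,\tilde W),p_k(W,\tilde W)\}\le2TB .
$$

By the triangle inequality, $\sum_kE\|\Psi_k(W)-\Psi_k(\tilde W)\|^2\le8TB$. The $k$th term equals the inner sum in (A3) divided by $N-1$. Since $N/m\le CL^2$, this proves (A3).

For (A4) we use a Fisher information argument of the kind in Barnes et al. (2020). Condition on the nodes and coins used in all the steps. A refreshment at $v$ maps a column $a$ to

$$
a+1_v(\sigma_v\gamma-\sigma_v^21_v^{\rm T}\Gamma^{-1}a),\qquad\sigma_v^{-2}=1_v^{\rm T}\Gamma^{-1}1_v,
$$

where $\gamma$ is standard normal. Here $\sigma_v^2\le2$, because it is a conditional variance of an entry of $W$ under $\mu$.

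Add a vector $b$ to one column of both starting matrices. This has the same effect on the data as adding $b$ to that column of each party's observation noise and subtracting $\sigma_v1_v^{\rm T}\Gamma^{-1}b$ from each corresponding $\gamma$. If no node is used more than $\nu$ times, this shift of the standard normal inputs has squared length at most

$$
2\|b\|^2+2\nu\sum_{v\ne o}(1_v^{\rm T}\Gamma^{-1}b)^2\le2\|b\|^2+2\nu L\,b^{\rm T}\Gamma^{-1}b\le(2+2\nu L^2)\|b\|^2 .
$$

Different columns affect different inputs.

For a standard normal vector $\xi$ and an event $\mathcal A$ of probability $\pi$, Jensen's inequality applied to the moment generating function gives $\|E(\xi\mid\mathcal A)\|^2\le2\log(1/\pi)$. The conditional probability $\pi_\tau(W)$ of a transcript therefore satisfies

$$
\|\nabla\log\pi_\tau\|^2\le2(2+2\nu L^2)\log(1/\pi_\tau).
$$

Since the entropy of $\tau$ is at most $TB$, we obtain $\sum_\tau\|\nabla\pi_\tau\|^2/\pi_\tau\le C(1+\nu L^2)B$.

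The left side is convex in $\pi$, so we may average over the nodes and coins. The number of uses of each node has a bounded exponential moment, whence $E(\nu)\le CL$. This proves (A4). Because of the normal observation noise, each transcript probability is either smooth and positive or identically zero, so $\Psi_k$ is smooth. □

*Proof.* (Theorem 1) We first show that the distribution of $(\omega,\tau)$ is within $o(1)$ in total variation of a distribution that does not depend on $y$. By (2), either $B\le2cd^{1/2}/\log^3(nd)$ or $B\le2cd/n$. We begin with the first case.

*Step 1: changing a root coordinate.* Under the null distribution, given $\omega$, the $d$ coordinates of the array $Z$ are independent normal vectors indexed by the nodes. Their precision matrix is the identity plus $\sum_ta_ta_t^{\rm T}$, where $a_t$ has entries $\kappa_v$ on the path to $\ell_t$ and zero elsewhere. Since $\|a_t\|^2=2$, its eigenvalues are at most $q=2T+1$. Given $\omega$, we can therefore write

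$$
Z=Z^\circ+q^{-1/2}G,
$$

where $Z^\circ$ is normal and $G$ is an independent standard normal array.

Let $W'$ be obtained from $W$ by redrawing $G_{o,I}$, with $I$ uniform. We call the resulting joint distribution the *reference distribution*. Apply Lemma 1 to $\Psi_k(W)$ as a function of $G$, given $(k,\omega,Z^\circ)$.

For $v\notin\Pi$, the pair $(Z^\circ,G_{-v})$ determines $W\bmod v$, so these variance terms in $\mathcal E$ are bounded on average by (A3). Each of the at most $TL+1$ nodes in $\Pi$ contributes at most one. By (A4), the gradient terms sum to at most $CBL^3/(qL)$. Thus $E(\mathcal E)\le CBL^2$. Taking $K=\lceil(Bd)^{1/3}\rceil$ gives, under the reference distribution,

$$
E\|\Psi_k(W)-\Psi_k(W')\|^2\le C(BL^3/d^{1/2})^{2/3}=o(1).\tag{A5}
$$

*Step 2: change of measure.* Under either the reference or the actual distribution, let $r_0$ and $r_1$ be the $I$th root coordinates of $W$ and $W'$. Let $e_t=x^t_I-W_{\ell_t,I}$, and put $\Xi=(r_0,r_1,e_1,\ldots,e_T)$.

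Under the reference distribution, $r_0,e_1,\ldots,e_T$ are independent standard normal variables. Normal conditioning shows that, given $(Z,\omega)$, the variable $G_{o,I}$ has mean $q^{-1/2}(r_0-\sum_te_t)$ and variance $1-(T+1)/q$. Hence $\Xi$ has a nonsingular normal distribution that depends only on $T$. It is independent of $k$, $I$, $U$, the test leaves, the other entries of $Z$ and the other coordinates of the test noise.

Under the actual distribution, those remaining variables have the same joint distribution and are again independent of $\Xi$. Now $r_0$ and $r_1$ are uniform on their intervals and, given them, the $e_t$ are independent $N\{y_t(r_1-r_0),1\}$. So $\Xi$ has a Lebesgue density that depends only on $(T,\Delta,y)$. The integrand in (A5) is bounded, and absolute continuity shows that its actual expectation is also $o(1)$.

*Step 3: changing only one party's input.* The inputs that produce a given transcript form a product set. Hence $p_k(W,W')(\tau)=\phi_\tau(W)\psi_\tau(W')$ for nonnegative functions $\phi_\tau$ and $\psi_\tau$. Using $h^2(p,p')=2-2\sum(pp')^{1/2}$ and $\phi_\tau(W)+\phi_\tau(W')\ge2\{\phi_\tau(W)\phi_\tau(W')\}^{1/2}$, we obtain the inequality of Bar-Yossef et al. (2004),

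$$
h^2\{p_k(W,W),p_k(W,W')\}+h^2\{p_k(W',W),p_k(W',W')\}\le2\|\Psi_k(W)-\Psi_k(W')\|^2 .
$$

Total variation distance is at most $h$. By Step 2, we may therefore draw $\tau$ from $p_k(W,W)$ instead of $p_k(W,W')$, with error $o(1)$.

It remains to compare the actual and null distributions of $(k,\omega,W)$. Given $I$, they differ only through the distribution of $(r_0,e_1,\ldots,e_T)$ in coordinate $I$. Its chi-squared divergence from the standard normal distribution is at most $C$. The $d$ coordinates are independent under the null distribution, so averaging over $I$ reduces the divergence to at most $C/d=o(1)$. The null distribution does not depend on $y$, which proves the claim in the first case.

*Step 4: the case $B\le2cd/n$.* Use the tree consisting of the root alone, with no steps, and let the parties keep their original samples. The two classes are now normal with means $W$ and $W'$. Adding $b$ to both means shifts the observation noise by a vector of squared length $2n\|b\|^2$, so the proof of (A4) gives $\|\nabla\Psi\|^2\le CnB$. By the Gaussian Poincaré inequality in each coordinate, the left side of (A5) is at most $CnB/d=o(1)$. Steps 2 and 3 are unchanged.

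*Step 5: conclusion.* Let $\delta$ be the supremum in (3). Take $y_1,\ldots,y_T$ to be independent fair bits, and put

$$
\hat\delta=\sup_{F\in\mathcal F}\Bigl|\frac1T\sum_{t=1}^T(2y_t-1)\mathbb I\{S(x^t)\in F\}\Bigr| .
$$

Jensen's inequality gives $E(\hat\delta)\ge E(\delta)/2$. By the claim, $y$ is independent of $\{S(x^t)\}_{t\le T}$ up to an error $o(1)$. For any $T$ fixed points, the Rademacher average of a family of Vapnik–Chervonenkis dimension $V$ is at most $c_0(V/T)^{1/2}$, with $c_0$ absolute (Vershynin, 2018, §8.3). Therefore $E(\delta)\le2c_0(V/T)^{1/2}+o(1)$.

At a leaf that has not moved, $X_I-r_j$ is a centred normal variable with variance at most 2. More precisely, it coincides with such a variable except on an event of probability at most $1/L$. The expected error of $\mathbb I(X_I>0)$ in either class is thus at most $\exp(-\Delta^2/4)+o(1)$.

Choose $T$ and $\Delta$ large, and then $c$ small, so that $\delta$ plus the two errors has expectation at most $\epsilon$. Some realization of $(P_0,P_1,I)$ then satisfies the error bounds and (3). Finally, (4) follows from

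$$
P(\hat C_0\cap\hat C_1)\ge P(\hat C_0)+P(\hat C_1)-1,\qquad P(\hat C_j)\ge P_j(\hat C_j)-\delta/2 .\qquad\square
$$

### A·2. *Proofs for Section 4 and Theorem 2*

*Proof.* (Lemma 2) Put $p=\lceil\log_2d\rceil$ and $J=(2p+1)^2$. Start with $D$ empty and perform $J$ rounds. At the start of a round, let

$$
M=I_s+\Sigma_1^{-1/2}\Sigma_0\Sigma_1^{-1/2},\qquad\psi(x)=\|M^p\Sigma_1^{-1/2}z\|^2 .
$$

Then $\hat P_1(\psi)\le\mathrm{tr}(M^{2p})$ and $\mathrm{tr}(M^{2p})\ge1$.

Draw $K=\lceil C\log(2n'J/\zeta)\rceil$ independent random sign vectors $\xi_1,\ldots,\xi_K\in\mathbb R^s$. The parties compute

$$
a_l=\Sigma_1^{-1/2}M^p\xi_l=(I_s+\Sigma_1^{-1}\Sigma_0)^p\,\Sigma_1^{-1/2}\xi_l
$$

by passing a vector back and forth $p$ times. The matrices involved have norm at most $1+d^2$, so $O(p^2)$ bits per entry make the error in $a_l^{\rm T}z$ at most one for every $x$. Both parties keep the same rounded vectors and define $\hat\psi(x)=K^{-1}\sum_l(a_l^{\rm T}z)^2$.

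A normalized projection on $K$ random sign vectors preserves the length of a fixed vector within a factor of two, except with probability $2e^{-K/C}$ (Achlioptas, 2003). Hence, with probability at least $1-\zeta$, in every round and at every fitting point,

$$
\psi^{1/2}/2-1\le\hat\psi^{1/2}\le2\psi^{1/2}+1 .
$$

Party 1 announces the least nonnegative integer $t$ with $\hat P_1(\hat\psi>t)\le\zeta/J$, and the set $\{\hat\psi>t\}$ is added to $D$. This ensures that $\hat P_1(D)\le\zeta$ at the end. By Markov's inequality, $t\le C(J/\zeta)\,\mathrm{tr}(M^{2p})$.

The updated matrix $M'$ satisfies $0\preceq M'\preceq M$. If $e$ is a unit eigenvector of $M'$, Jensen's inequality gives $e^{\rm T}M^{2p}e\ge(e^{\rm T}Me)^{2p}\ge(e^{\rm T}M'e)^{2p}$. Thus, with $D$ denoting the updated region,

$$
\mathrm{tr}(M'^{\,2p+1})\le\mathrm{tr}(M'M^{2p})=\mathrm{tr}(M^{2p})+\hat P_0\{\psi\,\mathbb I(X\notin D)\}\le C(J/\zeta)\,\mathrm{tr}(M^{2p}).
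$$

Let $\phi=\{\mathrm{tr}(M^{2p+1})\}^{1/(2p+1)}$, and define $\phi'$ from $M'$ in the same way. By Hölder's inequality, $\mathrm{tr}(M^{2p})\le s^{1/(2p+1)}\phi^{2p}\le2\phi^{2p}$. With $\chi_0=2CJ/\zeta$ we obtain

$$
\log(\phi'/\chi_0)\le\frac{2p}{2p+1}\log(\phi/\chi_0).
$$

Initially $\phi\le\mathrm{tr}(M)\le2d^2$. After $J$ rounds, therefore, $\|M\|\le\phi\le3\chi_0$, which is the required matrix inequality. The total cost is $O(JKsp^3)$ bits. □

*Proof.* (Proposition 1) The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for a bounded set $\mathcal K\subset\mathbb R^d$ and a standard normal vector $\xi$,

$$
E\sup_{a\in\mathcal K}\bigl|\|Aa\|-\|a\|\bigr|\le Cs^{-1/2}E\sup_{a\in\mathcal K}|\xi^{\rm T}a| .
$$

Apply it, given the fitting sample, to $\mathcal K=\{Q(uX):Q(u^2)\le4\}$. The last expectation is at most $2\{Q(\|X\|^2)\}^{1/2}\le2d^{1/2}$. With probability at least $1-\zeta$, therefore,

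$$
\|Q(uX)\|\le\|Q(uz)\|+C\zeta^{-1}(d/s)^{1/2}\quad\text{for all }u\text{ with }Q(u^2)\le4.\tag{A6}
$$

We work on this event and that of Lemma 2. All numbers sent during fitting are at most $(d\lambda)^C$ in absolute value. Rounding them to $O\{\log(d\lambda)\}$ bits changes only the constants below.

Suppose that a pass reaches step (c), so that $v^{\rm T}\Sigma_1v=v^{\rm T}b\le\zeta^2$. Then

$$
Q\{(u-w)^2\}=2\hat P_1\{(v^{\rm T}z)^2\}\le2\zeta^2,\qquad Q(uz)=b-(\Sigma_1-I_s)v=v,\qquad\|v\|\le\zeta.\tag{A7}
$$

In particular $Q(u^2)\le4$, and (A6) shows that $a=Q(uX)$ has squared length at most $Cd/(s\zeta^2)$.

The vector $a$ is a sum of two vectors, one known to each party. The parties can therefore compute $A'a$ by exchanging $2s'$ numbers, where $A'$ is a fresh $s'\times d$ matrix with independent entries $\pm s'^{-1/2}$. By Hoeffding's inequality, a given coordinate of $A'^{\rm T}A'a-a$ exceeds $\zeta$ in absolute value with probability at most $2\exp\{-s'\zeta^2/(2\|a\|^2)\}$. Taking $s'=\lceil\lambda^Cd/s\rceil$ makes all the estimates in all passes accurate, with probability at least $1-\zeta$.

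Whenever a function $g$ is found,

$$
\frac{\{Q(wg)\}^2}{Q\{g^2\,\mathbb I(X\notin D)\}}\ge\frac{\zeta^2}\chi .
$$

This is immediate in step (a). In step (b), the numerator is $(v^{\rm T}b)^2$, and Lemma 2 bounds the denominator by $\chi v^{\rm T}b$. In step (c), (A7) gives $|Q(wX_i)|\ge\zeta$.

Each update, including the rounding of $f$, thus lowers $Q\{(Y-f)^2\}$ by at least $\zeta^2/(2\chi)$. This loss lies in $[0,1]$, so the procedure stops within the permitted number of passes. Each pass costs at most $\lambda^C(s+d/s)$ bits.

On stopping, $|Q\{w\mathbb I(f>t)\}|\le\zeta$ for all $t$, and $|Q(wX_i)|\le7\zeta$ for all $i$. On $D$ the score keeps its smallest value, so $Q\{|Y-f|\,\mathbb I(X\in D)\}\le\zeta$. Hence (6) holds with $Q$ in place of the population distribution.

Given $A$, the function $f$ is determined by the trimming vectors and cut-offs, the chosen functions $g$ and their coefficients. These take at most $s\lambda^C\log(2n')$ bits, because step (c) contributes only an index. Apply Hoeffding's inequality with a union bound over all such descriptions and all $g$ in (6). For $n'$ as in the statement, all the empirical averages are within $\zeta$ of their expectations, with probability at least $1-\zeta$. □

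*Proof.* (Theorem 2) Let $\zeta=c(\epsilon\alpha_0\alpha_1)^2/R$ for a small absolute constant $c$. Take the largest integer $s\le d^{1/2}$ for which $2n'\le n$. For a suitable exponent in $\Lambda$, such an $s\ge1$ exists, and Proposition 1 gives the stated cost.

Let $\hat\alpha_j$ be the noncoverage probability of $\hat C_j$ before any gap is filled, averaged over the tie-breaking variable of the test point. Given $f$, it is distributed as the $\lfloor n'\alpha_j\rfloor$th smallest of $n'$ uniform variables. Thus $E(\hat\alpha_j)\le\alpha_j$, which proves (5). Also, $E|\hat\alpha_j-\alpha_j|\le Cn'^{-1/2}\le C\zeta$.

Now condition on the training data and on $f$, and suppose that (6) holds. We claim that, with $\zeta'=C(R\zeta)^{1/2}$,

$$
|E[\{Y-f(X)\}\mathbb I(X\notin C_j)]|\le\zeta'\quad(j=0,1).\tag{A8}
$$

In case (i) this follows directly from (6).

In case (ii), let $\bar f$ be $f$ truncated to the interval on which the logit lies in $[-R,R]$, and put $\psi=\mathrm{logit}\,\bar f$. By (6), $|E\{(\eta-f)\,\mathrm{logit}\,\eta\}|\le CR\zeta$. Since

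$$
\psi=\int_0^R\{\mathbb I(\psi>t)-\mathbb I(\psi<-t)\}\,dt,
$$

(6) also gives $|E\{(\eta-f)\psi\}|\le CR\zeta$. The logit has derivative at least 4, and $\eta$ lies in the truncation interval, so

$$
4E\{(\eta-\bar f)^2\}\le E\{(\eta-f)(\mathrm{logit}\,\eta-\psi)\}\le CR\zeta .
$$

Applying (6) to the two level sets on which $f\ne\bar f$ gives $E|f-\bar f|\le C\zeta$. Therefore $E|\eta-f|\le\zeta'$, and (A8) follows.

The complements of the estimated regions are mixtures of level sets of $f$, so (A8) holds for them too. Before the gap is filled, we thus have

$$
E\{f\,\mathbb I(X\notin C_1)\}\le\alpha_1/2+\zeta',\qquad E\{f\,\mathbb I(X\notin\hat C_1)\}\ge\hat\alpha_1/2-\zeta' .
$$

Put $\rho_j=\min\{1,(|\hat\alpha_j-\alpha_j|+4\zeta')/\alpha_j\}$ and $g=1-(1-\rho_1)\mathbb I(X\notin C_1)$. The two inequalities imply that $E[f\{\mathbb I(X\in\hat C_1)-g\}]\le0$.

Let $t>0$ be the value of $f$ at the threshold defining $\hat C_1$. As in the Neyman–Pearson lemma, $(f-t)\{\mathbb I(X\in\hat C_1)-g\}\ge0$. Hence

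$$
P(\hat C_1)\le E(g)\le P(C_1)+\rho_1 .
$$

The same argument with $1-f$ gives $P(\hat C_0)\le P(C_0)+\rho_0$.

The two regions are a lower and an upper set of one ordering. The ambiguity is therefore $\max\{0,P(\hat C_0)+P(\hat C_1)-1\}$, and filling the gap does not change it. It is at most $P(C_0\cap C_1)+\rho_0+\rho_1$. Taking expectations, and allowing for the probability $C\zeta$ that (6) fails, bounds the excess ambiguity by $C(R\zeta)^{1/2}/(\alpha_0\alpha_1)$. This is at most $\epsilon$ when $c$ is small enough. □

## REFERENCES

ACHLIOPTAS, D. (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences* **66**, 671–687.

ANDONI, A., JAYRAM, T. S. & PĂTRAŞCU, M. (2010). Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms*.

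BALCAN, M.-F., BLUM, A., FINE, S. & MANSOUR, Y. (2012). Distributed learning, communication complexity and privacy. In *Proceedings of the 25th Conference on Learning Theory*.

BAR-YOSSEF, Z., JAYRAM, T. S., KUMAR, R. & SIVAKUMAR, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* **68**, 702–732.

BARNES, L. P., HAN, Y. & ÖZGÜR, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**(236), 1–30.

BICKEL, P. J. & LEVINA, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989–1010.

BRAVERMAN, M., GARG, A., MA, T., NGUYEN, H. L. & WOODRUFF, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proceedings of the 48th ACM Symposium on Theory of Computing*.

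CHARIKAR, M., CHEN, K. & FARACH-COLTON, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science* **312**, 3–15.

DAUMÉ III, H., PHILLIPS, J. M., SAHA, A. & VENKATASUBRAMANIAN, S. (2012). Protocols for learning classifiers on distributed data. arXiv:1202.6078.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A. & PITTAS, T. (2022). Streaming algorithms for high-dimensional robust statistics. In *Proceedings of the 39th International Conference on Machine Learning*.

DONG, Y., HOPKINS, S. B. & LI, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *Advances in Neural Information Processing Systems 32*.

GOLDBERG, P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research* **7**, 283–306.

GOPALAN, P., HU, L., KIM, M. P., REINGOLD, O. & WIEDER, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *Proceedings of the 14th Innovations in Theoretical Computer Science Conference*.

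HÉBERT-JOHNSON, Ú., KIM, M. P., REINGOLD, O. & ROTHBLUM, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of the 35th International Conference on Machine Learning*.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

KALAN, M. M., DENG, Y. & HAMIDI, S. (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.

KANE, D. M., LIVNI, R., MORAN, S. & YEHUDAYOFF, A. (2019). On communication complexity of classification problems. In *Proceedings of the 32nd Conference on Learning Theory*.

LEI, J. (2014). Classification with confidence. *Biometrika* **101**, 755–769.

LI, J., CUESTA-ALBERTOS, J. A. & LIU, R. Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association* **107**, 737–753.

LONG, P. M., SERVEDIO, R. A. & SIMON, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters* **103**, 131–135.

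NG, A. Y. & JORDAN, M. I. (2002). On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems 14*.

SADINLE, M., LEI, J. & WASSERMAN, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association* **114**, 223–234.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

YU, F. X., RAWAT, A. S., MENON, A. K. & KUMAR, S. (2020). Federated learning with only positive labels. arXiv:2004.10342.

ZHENG, C., WU, G., BAO, F., CAO, Y., LI, C. & ZHU, J. (2023). Revisiting discriminative vs. generative classifiers: Theory and implications. In *Proceedings of the 40th International Conference on Machine Learning*.
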